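\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}.\ }
\newcommand{\proofof}[1]{\par\medskip\noindent\textit{\textbf{Proof of #1}}\par\noindent}
\title{Recurrence of Studentized processes of $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Chung--Fuchs recurrence theorem is extended to non-degenerate $U$-statistics of order $m\geq2$ and to their jackknife Studentized versions. If the kernel has $\frac43$ moments, then $n(U_n-\theta)$ returns to a bounded interval infinitely often, and it is dense in the line unless the projection of the kernel is arithmetic. No domain of attraction condition is needed. The exponent $\frac43$ is optimal: with any smaller number of moments it can happen that $\sqrt n\,|U_n-\theta|\to\infty$ almost surely. In contrast, $U_n-\theta$ changes sign infinitely often for every integrable non-constant kernel.
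\end{abstract}

\section{Introduction and Background}

Consider i.i.d.\ real random variables $X_1,X_2,\ldots$ with law $F$, and a symmetric Borel kernel $h$ of order $m\geq2$. We abbreviate $\E|h(X_1,\ldots,X_m)|^p$ to $\E|h|^p$, assume $\E|h|<\infty$, and put $\theta=\E h$. Let $C(n,r)$ be the family of $r$-element subsets of $\{1,\ldots,n\}$, and let $X_I=(X_i)_{i\in I}$. Our objects are
$$U_n={n\choose m}^{-1}\sum_{I\in C(n,m)}h(X_I)\qquad\text{and}\qquad Y_n=n(U_n-\theta).$$
A kernel is \emph{canonical} if its $F$-integral in each single argument vanishes. The Hoeffding decomposition (cf.\ Serfling \cite{serf}) provides symmetric canonical kernels $\tilde h_r$ of orders $r=1,\ldots,m$, which have all the moments that $h$ has. The first is $\tilde h_1(x)=\E(h-\theta\,|\,X_1=x)$, and
\begin{equation}\label{hoef}
Y_n=S_n+R_n,\qquad S_n=m\sum_{i=1}^n\tilde h_1(X_i),\qquad R_n=\sum_{r=2}^m c_{n,r}A_{n,r},
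\end{equation}
where $A_{n,r}=\sum_{I\in C(n,r)}\tilde h_r(X_I)$ and $c_{n,r}=n{m\choose r}/{n\choose r}$.

\head{Definition} The kernel $h$ is \emph{non-degenerate} if $\sigma^2:=m^2\,\E\tilde h_1^2(X_1)\in(0,\infty]$. In that case the closed group generated by the support of $S_1$ is either $\lambda\mathbb Z$ for some $\lambda>0$ (the arithmetic case), or $\mathbb R$, and then we put $\lambda=0$.

\medskip
For the random walk $S_n$ we have the theorem of Chung and Fuchs \cite{cf}.

\head{Theorem A} \emph{If $h$ is non-degenerate, then almost surely every point of the above group is a limit point of $(S_n)$.}

\medskip
The size of $R_n$ is controlled by the Marcinkiewicz law of Gin\'e and Zinn \cite{gz}.

\head{Theorem B} \emph{If $\E|h|^p<\infty$ with $1<p<2$, then $A_{n,r}=o(n^{r/p})$ a.s. Consequently $R_n=o(n^{2/p-1})$ a.s.}

\medskip
For $p\geq\frac43$ the remainder is therefore $o(\sqrt n)$, and $Y_n$ inherits the weak invariance principle of $S_n$. That principle is due to Miller and Sen \cite{ms} for square integrable kernels. Cs\"org\H{o}, Szyszkowicz and Wang \cite{csw} and Nasari \cite{nas1} obtained versions with about $\frac43$ moments, assuming that $\tilde h_1(X_1)$ is in the domain of attraction of the normal law ($DAN$).

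To Studentize, let $U^i_{n-1}$ be the $U$-statistic of the first $n$ observations with $X_i$ left out, and put
$$s_n^2=(n-1)\sum_{i=1}^n(U^i_{n-1}-U_n)^2 .$$
Thus $s_n/\sqrt n$ is the jackknife standard error of $U_n$ (cf.\ Arvesen \cite{arv}). The next result is the main theorem of Nasari \cite{nas2}, written with the factor $\sqrt n$ that Corollary 1 of that paper calls for.

\head{Theorem C} \emph{If $\E|h|^{5/3}<\infty$ and $\tilde h_1(X_1)\in DAN$, then $Y_{[nt]}/(s_n\sqrt n)$, taken to be $0$ for $[nt]<m$, converges weakly on $D[0,1]$ to a standard Wiener process.}

\medskip
A Wiener process is recurrent, and so is $S_n$. Is the same true of $Y_n$ and of $Y_n/s_n$? The approximations above cannot decide this, since recurrence concerns intervals of fixed length and their errors are unbounded. We are not aware of an earlier treatment of the question. Probabilities of small windows for $U$-statistics have recently been studied by Schein \cite{sch}, in a finite variance setting.

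\section{Statement of the results}

Define the Studentized process by $Z_n=Y_n/s_n$, with $|Z_n|=\infty$ if $s_n=0$.

\head{Main Theorem} \emph{Assume that}

\smallskip\noindent
(a) \emph{$h$ is non-degenerate and $\E|h|^{4/3}<\infty$.}

\smallskip\noindent
\emph{Then, almost surely,}

\smallskip\noindent
(b) \emph{$\liminf_{n\to\infty}|Y_n-x|\leq\lambda/2$ for every $x\in\mathbb R$; in particular $(Y_n)$ is dense in $\mathbb R$ if $\lambda=0$;}

\smallskip\noindent
(c) \emph{$\liminf_{n\to\infty}|Z_n|\leq\lambda/(2\sigma)$; in particular this lower limit is $0$ if $\lambda=0$ or $\sigma=\infty$.}

\head{Remark 1} Condition (a) is weaker than the hypotheses of Theorem C. It does not require $S_n$ to have a limit law under any normalization. The constants in (b) and (c) are attained by a bounded kernel (cf.\ the Example at the end of Section 3).

\medskip
Most of the work goes into the following estimate.

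\head{Theorem 1} \emph{Under} (a) \emph{there are constants $a,c,\delta>0$ such that, for infinitely many $n$,}
$$\P\Big(\min_{\delta n\leq k\leq n}|Y_k|\leq 8a\Big)\geq c .$$

Neither half of (a) can be dropped. The next theorem also identifies the fastest possible rate of escape when there are fewer than $\frac43$ moments.

\head{Theorem 2} \emph{Let $m\geq2$.}

\smallskip\noindent
(i) \emph{If $1<p<\frac43$ and $\E|h|^p<\infty$, then $\liminf_{n\to\infty}|Y_n|/n^{2/p-1}=0$ a.s.}

\smallskip\noindent
(ii) \emph{Given $1<p<\frac43$ and $\epsilon>0$, there are $F$ and a non-degenerate $h$, with $\E|h|^p<\infty$ and $\tilde h_1(X_1)$ normally distributed, such that almost surely, for all large $n$,}
$$|Y_n|\geq n^{2/p-1-\epsilon}\qquad\text{\emph{and}}\qquad|Z_n|\geq n^{1/2-\epsilon}.$$
(iii) \emph{Given $m\geq3$ and $1<p<\frac32$, there are $F$ and $h$, with $\E|h|^p<\infty$ and $\tilde h_1=0$, such that $|Y_n|\to\infty$ and $|Z_n|\to\infty$ a.s.}

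\head{Remark 2} Among non-degenerate kernels the supremum of the possible escape exponents of $Y_n$ is thus $2/p-1$ for $1<p<\frac43$, and it drops from $\frac12$ to $0$ at $p=\frac43$. We do not determine the critical moment for kernels with $\tilde h_1=0$. It is at most $2$, because $\sup_n\E Y_n^2<\infty$ for such kernels when $\E h^2<\infty$.

\medskip
The transient processes of Theorem 2 keep jumping over the origin. This part of the theory of random walks survives under the sole assumption that $\theta$ exists.

\head{Theorem 3} \emph{If $\E|h|<\infty$ and $h$ is not a.s.\ constant, then almost surely each of the inequalities}
$$U_n>\theta,\qquad U_n<\theta,\qquad|U_n-\theta|\leq s_n/\sqrt n$$
\emph{holds for infinitely many $n$.}

\head{Remark 3} Several devices in the proofs are borrowed. Fixing the influential coordinates of a polynomial in random signs is the idea of the regularity lemma of Diakonikolas, Servedio, Tan and Wan \cite{dstw}. Our small interval estimates use the Margulis--Russo identity (cf.\ O'Donnell \cite{od}) and are relatives of Erd\H{o}s's bound \cite{erd} in the Littlewood--Offord problem. The kernels in Theorem 2 imitate symmetric stable processes of index below one, which do not hit points (cf.\ Kesten \cite{kes}). Theorem 3 combines the reverse martingale property of $U$-statistics (cf.\ \cite{serf}) with an argument in the spirit of Gundy \cite{gun} and Burkholder \cite{bur}.

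\section{Proofs}

We take $\theta=0$ and write $\mathcal F_k=\sigma(X_1,\ldots,X_k)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $h$, $F$ and parameters already fixed, but not on $n$ or on other time indices. We use two known inequalities. The first is due to von Bahr and Esseen \cite{vbe}, and the second is a form of Bonami's inequality (cf.\ \cite{od}, Chapter 9).

\head{Lemma A} \emph{For $1\leq p\leq2$, martingale differences $d_i$ satisfy $\E|\sum d_i|^p\leq2\sum\E|d_i|^p$.}

\head{Lemma B} \emph{If $f$ is a polynomial of degree at most $m$ in independent symmetric signs, then $(\E|f|^s)^{1/s}\leq C(m,s)\,\E|f|$ for $1\leq s<\infty$.}

\medskip
For a symmetric kernel $\psi$ of order $r$ let $d_{i,k}(\psi)$ be the sum of $\psi(X_I)$ over those $I\in C(k,r)$ that contain $i$. If $\psi$ is canonical and $1<p\leq2$, then
\begin{equation}\label{mom}
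\begin{split}
\E\max_{k\leq n}\Big|\sum_{I\in C(k,r)}\psi(X_I)\Big|^p&\leq C(p,r)\,n^r\,\E|\psi|^p,\\
\E\max_{k\leq n}|d_{i,k}(\psi)|^p&\leq C(p,r)\,n^{r-1}\,\E|\psi|^p .
\end{split}
\end{equation}
For the first bound, group the terms by the largest element of $I$, and use Doob's inequality, Lemma A and induction on $r$. The second follows from the first by conditioning on $X_i$.

We also need the formula (cf.\ $(*)$ in \cite{nas2})
\begin{equation}\label{jack}
s_n^2=\frac{m^2(n-1)}{(n-m)^2}\sum_{i=1}^n(\bar h_{i,n}-U_n)^2,\qquad
\bar h_{i,n}={n-1\choose m-1}^{-1}d_{i,n}(h).
\end{equation}
Note that $U_n$ is the average of the $\bar h_{i,n}$.

\proofof{Theorem 1}
The proof consists of four propositions. The first two produce many times at which $|Y_k|=O(\sqrt n)$ and around which the path does not cluster too much. The third isolates random signs on which $Y$ depends monotonically and through bounded steps. The fourth uses these signs to reach a bounded interval.

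Let $p=\frac43$ and $\delta=2^{-15}$, let $n$ be a large power of $2$, and put
$$T=\{\delta n,\ldots,n\},\qquad w_j=j^{1/3}n^{1/6},\qquad\omega(x)=(1+|x|)^{-2}.$$
Then $w_j\geq\sqrt j$ for $j\leq n$, and $w_j\geq n^{1/3}$ for $j\geq\sqrt n$. Also
\begin{equation}\label{om}
\omega(x+u)\leq(1+|u|)^2\,\omega(x).
\end{equation}

\head{Proposition 1} \emph{There is a nonnegative $(\mathcal F_k)$-submartingale $\Theta_k=\Theta_k^{(n)}$, $k\leq n$, with $\E\Theta_n\leq C$, such that for $k\in T$ and $1\leq j\leq n-k$,}
$$\E\Big(\max_{i\leq j}|R_{k+i}-R_k|^p\,\Big|\,\mathcal F_k\Big)\leq Cjn^{-1/3}\Theta_k .$$
\emph{Moreover $|R_k|\leq C\sqrt n\,\Theta_k^{3/4}$ for $k\in T$.}

\proofof{Proposition 1}
The variables
$$v_{l,r}:=\E(|A_{l+1,r}-A_{l,r}|^p\,|\,\mathcal F_l)=\int\Big|\sum_{I\in C(l,r-1)}\tilde h_r(X_I,x)\Big|^p\,dF(x)$$
form a submartingale in $l$, and $\E v_{n,r}\leq Cn^{r-1}$ by (\ref{mom}). Put
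$$\Theta_k=\sum_{r=2}^m\big(n^{1-r}\,\E(v_{n,r}|\mathcal F_k)+n^{-r}|A_{k,r}|^p\big).$$
This is a submartingale with $\E\Theta_n\leq C$. On $T$ we have $c_{k,r}\leq Cn^{1-r}$ and $|c_{k+i,r}-c_{k,r}|\leq Cin^{-r}$. Hence $c_{k,r}|A_{k,r}|\leq Cn^{1-r/4}\Theta_k^{3/4}$, which gives the last assertion. Next,
$$R_{k+i}-R_k=\sum_{r=2}^m\big(c_{k+i,r}(A_{k+i,r}-A_{k,r})+(c_{k+i,r}-c_{k,r})A_{k,r}\big).$$
By Doob's inequality and Lemma A, applied conditionally, the expectation to be estimated is at most
$$C\Theta_k\sum_{r=2}^m\big(jn^{-(r-1)/3}+j^{4/3}n^{-r/3}\big)\leq Cjn^{-1/3}\Theta_k .$$
This proves Proposition 1.

\medskip
We now choose the values of $n$. Let
$$\Gamma(j,w)=\sum_{i=0}^j\P(|S_i|\leq w),\qquad g(j)=\Gamma(j,\sqrt j).$$
By the Markov property at the first entrance, the walk visits any interval of length $\sqrt j$ at most $g(j)$ times on average up to time $j$. Therefore
\begin{equation}\label{cover}
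\Gamma(j,w)\leq3wj^{-1/2}g(j),\qquad w\geq\sqrt j .
\end{equation}
Lemma A and Markov's inequality give $\Gamma(j,Cj^{3/4})\geq j/2$, so that
\begin{equation}\label{glow}
g(j)\geq cj^{3/4}.
\end{equation}
In particular $g(j)j^{-7/10}\to\infty$. Hence there is an infinite set $\mathcal N$ of powers of $2$ such that, for $n\in\mathcal N$,
\begin{equation}\label{rec}
g(j)\leq(j/n)^{7/10}g(n)\qquad\text{for all powers of two }j\leq n .
\end{equation}
For a path $y=(y_k)_{k\in T}$ define
$$\mathcal E_k(y)=\sum_{\sqrt n\leq j\leq n-k}j^{-1/2}\,\omega\Big(\frac{y_{k+j}-y_k}{w_j}\Big),$$
$$\mathcal K(y,M)=\big\{k\in T:\ |y_k|\leq M\sqrt n,\ \ \mathcal E_k(y)\leq Mg(n)/\sqrt n\,\big\}.$$

\head{Proposition 2} \emph{There are $M,c_0>0$ such that, for all large $n\in\mathcal N$,}
$$\P\big(|\mathcal K(Y,M)|\geq g(n)/16\big)\geq c_0 .$$

\proofof{Proposition 2}
Let $\mathcal K_0=\{k\in T:|S_k|\leq\sqrt n\}$. By (\ref{cover}) and (\ref{rec}) we have $\Gamma(\delta n,\sqrt n)\leq3\delta^{1/5}g(n)\leq g(n)/2$. Thus
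$$\E|\mathcal K_0|\geq g(n)/2,\qquad\E|\mathcal K_0|^2\leq2g(n)\,\Gamma(n,2\sqrt n)\leq12g(n)^2 .$$
Let $\mathcal K_1=\{k\in\mathcal K_0:\Theta_k\leq M_1\}$. Since $\P(\max_k\Theta_k>M_1)\leq C/M_1$, the Cauchy--Schwarz inequality gives $\E|\mathcal K_1|\geq g(n)/4$ for a large fixed $M_1$.

In the next two displays $u$ runs over the powers of $2$ up to $n$, and we group the values $j\in(u/2,u]$. On the $\mathcal F_k$-event $\{k\in\mathcal K_1\}$, Proposition 1 yields
$$\P\big(|R_{k+j}-R_k|>M_2w_j\text{ for some }j\leq n-k\,\big|\,\mathcal F_k\big)\leq CM_1M_2^{-4/3}\sum_u(u/n)^{5/9}.$$
The variable $\mathcal E_k(S)$ is independent of $\mathcal F_k$. Using $\omega(x)\leq4\sum_{v\geq0}4^{-v}\one(|x|\leq2^v)$, then (\ref{cover}) and (\ref{rec}), we get
$$\E\,\mathcal E_k(S)\leq C\sum_u\frac{w_u\,g(u)}{u}\leq C\frac{g(n)}{\sqrt n}\sum_u(u/n)^{1/30}\leq C\frac{g(n)}{\sqrt n}.$$
Let $\mathcal K_2$ consist of those $k\in\mathcal K_1$ for which $\mathcal E_k(S)\leq M_2g(n)/\sqrt n$ and $|R_{k+j}-R_k|\leq M_2w_j$ for all $j\leq n-k$. For a large fixed $M_2$ these estimates give $\E|\mathcal K_2|\geq\frac12\E|\mathcal K_1|\geq g(n)/8$. As $\E|\mathcal K_2|^2\leq12g(n)^2$, the Paley--Zygmund inequality shows that $|\mathcal K_2|\geq g(n)/16$ with probability at least $c_0=1/3072$.

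Finally $\mathcal K_2\subset\mathcal K(Y,M)$ for a suitable $M$, by (\ref{om}) and the bound on $|R_k|$ in Proposition 1. This proves Proposition 2.

\medskip
To introduce the signs, realize the sample as $X_i=X_i^{\varepsilon_i}$. Here the $X_i^+,X_i^-$ have law $F$, the $\varepsilon_i$ are symmetric signs, and all are independent. Let $\mathcal G$ be generated by the $X_i^\pm$. Given $\mathcal G$, each of $Y_k$ and $R_k$ is a polynomial of degree at most $m$ in $\varepsilon_1,\ldots,\varepsilon_k$. Write
$$D_if=\tfrac12\big(f|_{\varepsilon_i=1}-f|_{\varepsilon_i=-1}\big),\qquad a_i=\tfrac m2\big(\tilde h_1(X_i^+)-\tilde h_1(X_i^-)\big),$$
so that $D_iY_k=a_i+D_iR_k$ for $i\leq k$. By non-degeneracy we can fix $a>0$ with $q:=\P(2a\leq a_1\leq3a)>0$. Put
$$\iota_i=\E\big(\max_{k\in T}|D_iR_k|\,\big|\,\mathcal G\big),\qquad
J=\{i\leq n:\ 2a\leq a_i\leq3a,\ \iota_i\leq n^{-1/20}\}.$$
Let $\mathcal H$ be generated by $\mathcal G$ and the variables $\varepsilon_i\one(i\notin J)$. Given $\mathcal H$, the signs indexed by $J$ are still independent and symmetric. We have $Y_k=\Phi_k+V_k+\rho_k$, where
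$$\Phi_k=\E(Y_k|\mathcal H),\qquad V_k=\sum_{i\in J,\ i\leq k}a_i\varepsilon_i,\qquad\rho_k=R_k-\E(R_k|\mathcal H).$$
The exceptional event is
$$B=\Big\{\max_{k\in T}|\rho_k|>n^{1/3}\Big\}\cup\Big\{\max_{i\in J,\ k\in T}|D_iR_k|>a\Big\}.$$
Call $k\in T$ \emph{regular} if $|J\cap(k,k+j]|\geq qj/4$ whenever $n^{1/4}\leq j\leq n-k$.

\head{Proposition 3} \emph{There is $M'$ such that, for all large $n\in\mathcal N$, the following $\mathcal H$-measurable statements hold together with probability at least $c_0/2$:}

\smallskip\noindent
(I) $\P(B|\mathcal H)\leq n^{-5}$;

\smallskip\noindent
(II) $|J\cap[1,\delta n]|\geq q\delta n/4$;

\smallskip\noindent
(III) \emph{$\mathcal K(\Phi,M')$ has at least $g(n)/32$ regular elements.}

\proofof{Proposition 3}
By Jensen's inequality and the second bound in (\ref{mom}),
$$\E\iota_i^{\,p}\leq C\sum_{r=2}^mn^{p(1-r)}n^{r-1}\leq Cn^{-1/3}.$$
Hence the $\mathcal G$-event $\Omega=\{\sum_{i\leq n}\iota_i^{\,p}\leq n^{203/300}\}$ has probability tending to one. Call $i$ \emph{heavy} if $\iota_i>n^{-1/20}$. On $\Omega$,
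\begin{equation}\label{heavy}
|\{i\leq n:\ i\text{ is heavy}\}|\leq n^{223/300},\qquad\sum_{i\in J}\iota_i^2\leq n^{193/300}.
\end{equation}

The polynomial $\rho_k$ consists of the monomials of $R_k$ that contain a sign indexed by $J$. By orthogonality and Lemma B, on $\Omega$,
$$\E(\rho_k^2|\mathcal G)\leq\sum_{i\in J}\E((D_iR_k)^2|\mathcal G)\leq Cn^{193/300}.$$
Also $\E(|D_iR_k|\,|\,\mathcal G)\leq n^{-1/20}$ for $i\in J$. So each variable in the definition of $B$ has conditional mean absolute value smaller than its threshold by a power of $n$. Lemma B with a large $s$ and Markov's inequality give $\P(B|\mathcal G)\leq n^{-6}$ on $\Omega$. It follows that $\P(B)\to0$, and that (I) holds with probability tending to one.

By Chernoff's bound, with probability tending to one, every block of $j\geq n^{1/4}$ consecutive indices in $[1,n]$ contains at least $qj/2$ indices with $2a\leq a_i\leq3a$. Suppose that this and $\Omega$ occur. Then (II) follows from (\ref{heavy}). Moreover, for each irregular $k$ there is $j$ such that $(k,k+j]$ contains at least $qj/4$ heavy indices. Take the smallest irregular $k$ with its $j$, then the smallest irregular $k'\geq k+j$, and so on. The intervals $[k,k+j)$ so chosen cover all irregular points, and the intervals $(k,k+j]$ are disjoint. The number of irregular points is therefore at most $4q^{-1}n^{223/300}$, which is $o(g(n))$ by (\ref{glow}).

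It remains to compare $\Phi$ with $Y$. We have $\E(V_{k+j}-V_k)^8\leq Cj^4$. The probability that $V$ has an increment exceeding $M_3w_u$ in absolute value over one of the $n/u$ dyadic blocks of length $u$ is thus at most $CM_3^{-8}(u/n)^{1/3}$. Every interval is a disjoint union of dyadic blocks, at most two of each length. Hence, for a large fixed $M_4$, with probability at least $1-c_0/4$,
$$|V_{k+j}-V_k|\leq M_4w_j,\qquad0\leq k<k+j\leq n .$$
If this holds and $B$ does not, then $|\Phi_k-Y_k|\leq(M_4+1)\sqrt n$ on $T$, and the increments of $\Phi$ and $Y$ over $j\geq\sqrt n$ steps differ by at most $(M_4+2)w_j$. By (\ref{om}) we then have $\mathcal K(Y,M)\subset\mathcal K(\Phi,M')$ for a suitable $M'$. Together with Proposition 2 this proves Proposition 3.

\head{Proposition 4} \emph{For large $n$, on the event where} (I)--(III) \emph{hold,}
$$\P\Big(\min_{k\in T}|Y_k|\leq8a\,\Big|\,\mathcal H\Big)\geq c .$$

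\proofof{Proposition 4}
Write $\P^*,\E^*$ for probability and expectation given $\mathcal H$, and put $\chi_k=\one(|Y_k|\leq8a)$. We use the identity $\E^*(f\varepsilon_i)=\E^*D_if$, $i\in J$, and the fact that outside $B$,
\begin{equation}\label{mono}
a\leq D_iY_k\leq4a,\qquad i\in J,\ i\leq k,\ k\in T .
\end{equation}
In particular, outside $B$ a change of one such sign moves $Y_k$ by at most $8a$.

\medskip\noindent
\emph{Lower bound.} Let $k\in\mathcal K(\Phi,M')$. Outside $B$, the variable $D_i\one(Y_k>0)$ vanishes for $i\in J$ unless $\chi_k=1$. Hence
$$\E^*\big(V_k\one(Y_k>0)\big)=\sum_{i\in J,\ i\leq k}a_i\,\E^*D_i\one(Y_k>0)\leq Cn\,(\E^*\chi_k+n^{-5}).$$
By (II), $V_k$ is a sum of bounded independent terms with variance between $cn$ and $Cn$. The Berry--Esseen theorem gives $\P^*(|V_k+\Phi_k|\leq n^{1/3})\leq Cn^{-1/6}$. So, by the Cauchy--Schwarz inequality, replacing $\one(Y_k>0)$ by $\one(V_k>-\Phi_k)$ changes the left side by $O(n^{5/12})$. Since $V_k$ is symmetric and $|\Phi_k|\leq M'\sqrt n$, the Berry--Esseen theorem also gives
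$$\E^*\big(V_k\one(V_k>-\Phi_k)\big)\geq M'\sqrt n\;\P^*(V_k>M'\sqrt n)\geq c\sqrt n .$$
We conclude that
\begin{equation}\label{low}
\E^*\chi_k\geq cn^{-1/2},\qquad k\in\mathcal K(\Phi,M').
\end{equation}

\medskip\noindent
\emph{Upper bounds.} Let $\varphi(y)=\max(-16a,\min(y,16a))$. Let $0\leq k<l$ with $l\in T$, and put $I=J\cap(k,l]$ and $\Sigma=\sum_{i\in I}\varepsilon_i$. By (\ref{mono}), outside $B$ we have $D_i\varphi(Y_l)\geq a\chi_l$ for $i\in I$. Therefore, if $\beta$ is a constant and $\chi$ is an indicator depending only on signs with indices at most $k$,
\begin{equation}\label{ibp}
\E^*\big(\chi\,(\varphi(Y_l)-\beta)\,\Sigma\big)=\sum_{i\in I}\E^*\big(\chi D_i\varphi(Y_l)\big)\geq a|I|\big(\E^*\chi\chi_l-17n^{-5}\big).
\end{equation}
For $\beta=0$ the left side is at most $16a|I|^{1/2}\E^*\chi$. Taking $k=0$, $\chi=1$ and using (II), we find
\begin{equation}\label{up1}
\E^*\chi_l\leq Cn^{-1/2},\qquad l\in T .
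\end{equation}
Taking $k$ regular, $\chi=\chi_k$ and $l=k+j$, we find
\begin{equation}\label{up2}
\E^*\chi_k\chi_{k+j}\leq C(nj)^{-1/2},\qquad n^{1/4}\leq j\leq n-k .
\end{equation}

Suppose in addition that $j\geq\sqrt n$ and that $\Delta=\Phi_l-\Phi_k$ satisfies $|\Delta|\geq6w_j\geq6n^{1/3}$. Choose $\beta=16a\,\mathrm{sign}(\Delta)$. We have $Y_l=Y_k+\Delta+(V_l-V_k)+(\rho_l-\rho_k)$. So if $\chi_k=1$ and $B$ does not occur, then $\varphi(Y_l)=\beta$ unless $|V_l-V_k|>|\Delta|/2$. The left side of (\ref{ibp}) is thus at most
$$C\,\E^*\chi_k\;\frac{\E^*\big(|\Sigma|(V_l-V_k)^2\big)}{\Delta^2}+C|I|n^{-5}\leq C\frac{|I|^{3/2}}{\sqrt n\,\Delta^2}+C|I|n^{-5}.$$
We divide by $|I|$ and use $|I|\leq j\leq w_j^2$. Covering the case $|\Delta|<6w_j$ by (\ref{up2}), we obtain, for regular $k$ and $\sqrt n\leq j\leq n-k$,
\begin{equation}\label{up3}
\E^*\chi_k\chi_{k+j}\leq C(nj)^{-1/2}\,\omega\Big(\frac{\Phi_{k+j}-\Phi_k}{w_j}\Big)+Cn^{-5}.
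\end{equation}

\medskip\noindent
\emph{Second moment.} Let $\mathcal K$ be the set of regular elements of $\mathcal K(\Phi,M')$ and let $Q=\sum_{k\in\mathcal K}\chi_k$. By (\ref{low}), $\E^*Q\geq c|\mathcal K|/\sqrt n$. Apply (\ref{up1}) to gaps $j<n^{1/4}$, (\ref{up2}) to gaps $n^{1/4}\leq j<\sqrt n$, and (\ref{up3}) to the rest. With (\ref{glow}) this gives
$$\E^*Q^2\leq C\frac{|\mathcal K|}{\sqrt n}\Big(n^{1/4}+\frac{g(n)}{\sqrt n}\Big)\leq C\frac{|\mathcal K|\,g(n)}{n}.$$
By (III), $\P^*(Q>0)\geq(\E^*Q)^2/\E^*Q^2\geq c|\mathcal K|/g(n)\geq c$. This proves Proposition 4, and Propositions 3 and 4 together prove Theorem 1.

\proofof{Main Theorem}
By Theorem 1, the event that $|Y_k|\leq8a$ for infinitely many $k$ has positive probability. It is invariant under finite permutations of the sample, so it has probability one by the Hewitt--Savage law.

Fix $x\in\mathbb R$ and $\eta>0$. By Theorem A and compactness there are an integer $L$ and $c_1>0$ with
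$$\P\Big(\min_{1\leq j\leq L}|y+S_j-x|<\lambda/2+\eta\Big)\geq c_1\qquad\text{for all }|y|\leq8a .$$
Doob's inequality and the Borel--Cantelli lemma show that, a.s., $\max_k\Theta_k^{(n)}\leq n^{1/6}$ for all large powers of two $n$. Proposition 1, used with $n/4\leq k<n/2$, now gives
$$\P\Big(\max_{j\leq L}|R_{k+j}-R_k|>\eta\,\Big|\,\mathcal F_k\Big)\to0\quad\text{a.s.}$$
Let $E_N$ be the event that $|Y_l-x|<\lambda/2+2\eta$ for some $l\geq N$. Considering the times $k$ with $|Y_k|\leq8a$, we get $\limsup_k\P(E_N|\mathcal F_k)\geq c_1$ a.s. Since $\P(E_N|\mathcal F_k)\to\one_{E_N}$ a.s., we have $\P(E_N)=1$. Letting $N$ vary over the integers and $x,\eta$ over the rationals proves (b).

For (c) it suffices to show that $\liminf s_n\geq\sigma$ a.s. Let $f=\tilde h_1\one(|\tilde h_1|\leq t)$. The average $n^{-1}\sum_i\bar h_{i,n}f(X_i)$ is a $U$-statistic with an integrable kernel. By the strong law for $U$-statistics (cf.\ \cite{serf}),
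$$\frac1n\sum_{i=1}^n(\bar h_{i,n}-U_n)f(X_i)\to\E f^2(X_1)\quad\text{a.s.}$$
The Cauchy--Schwarz inequality and (\ref{jack}) give $\liminf s_n^2\geq m^2\E f^2(X_1)$. Letting $t\to\infty$ completes the proof of Main Theorem.

\proofof{Theorem 2}
Part (i) follows from (\ref{hoef}) and Theorem B, since $\liminf|S_n|=0$ by Theorem A, and trivially so if $\tilde h_1=0$.

For the other parts fix an integer $r\geq2$ and a number $b$ with $(r+1)/2<b<r$. Let $F$ be uniform on $(0,1)$. Choose Borel functions of $X_1$ giving a \emph{label} and an independent standard normal \emph{mark} $\zeta(X_1)$. The label takes the value $(k,u)$ with probability $2^{-k}/r$, for $k\geq1$ and $1\leq u\leq r$. Let $\phi_{k,u}(x)$ equal $\zeta(x)$ if $x$ has label $(k,u)$, and $0$ otherwise. Define
$$\psi(x_1,\ldots,x_r)=\sum_{k\geq1}2^{bk}\sum_\pi\prod_{u=1}^r\phi_{k,u}(x_{\pi(u)}),$$
where $\pi$ runs over the permutations of $\{1,\ldots,r\}$. At most one term is nonzero, so $\E|\psi|^s=C\sum_k2^{(bs-r)k}$ is finite for $0<s<r/b$. The kernel $\psi$ is canonical because the marks are symmetric. With $N_{k,u}(n)=\sum_{i\leq n}\phi_{k,u}(X_i)$ we have
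$$H_n:=\sum_{I\in C(n,r)}\psi(X_I)=\sum_{k\geq1}2^{bk}\prod_{u=1}^rN_{k,u}(n).$$

\head{Proposition 5} \emph{For every $\epsilon>0$, almost surely $|H_n|\geq n^{b-\epsilon}$ for all large $n$.}

\proofof{Proposition 5}
Put $\kappa=b-(r+1)/2>0$ and fix $\alpha\in(0,1)$ with $\alpha(1+\kappa)<\epsilon$. For a large integer $l$ let $N=2^l$, $K=2^{[\alpha l]}$ and $t_i=N+iN/K$, $0\leq i\leq K$. Write $H_n=H_n'+H_n''$, where $H_n'$ collects the terms with $2^k\leq N/K$.

For $|t|\leq1$ we have $\E\exp(t\phi_{k,u}(X_1))\leq\exp(2^{-k}t^2)$. For $j\geq2^k$, Doob's inequality with $t=\pm(j2^{-k})^{-1/2}$ therefore gives
$$\P\Big(\max_{i\leq j}|N_{k,u}(i)|>2l\sqrt{j2^{-k}}\Big)\leq2e^{1-2l}.$$
Apply this on $[0,2N]$ and to the increments on each $[t_i,t_{i+1}]$, for all $(k,u)$ with $2^k\leq N/K$. Outside an event of probability at most $Cl2^le^{-2l}$ we obtain, for all $i<K$ and $t_i\leq n<t_{i+1}$,
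$$|H_n'-H_{t_i}'|\leq Cl^rK^{-1/2}\sum_{2^k\leq N/K}2^{bk}(N2^{-k})^{r/2}\leq C_1l^rN^bK^{-1-\kappa}=:w .$$
In that case $|H_n|\leq w$ implies $|H'_{t_i}+H_n''|\leq2w$.

Now condition on all the labels. Let $\nu$ be the number of observations with index in $(N,2N]$ whose label has $2^k>N/K$. Then $\E\nu=K$. The sum $H_n''$ changes only at these observations. So there are at most $K+\nu$ different random variables among the $H'_{t_i}+H_n''$ with $i<K$ and $t_i\leq n<t_{i+1}$.

Let $k_0=l-\lceil2\log_2l\rceil$, so that $2^{k_0}>N/K$. Outside an event of probability at most $re^{-l^2/r}$, each label $(k_0,u)$ occurs among the first $N$ observations. Condition also on the marks whose labels have $k\neq k_0$. Each of our variables is then a constant plus $2^{bk_0}$ times a product of $r$ independent centered normal variables with variances at least $1$. For any $\eta\in(0,1)$, such a product falls in a given interval of length $x$ with probability at most $C_\eta x^{1-\eta}$. This follows by conditioning on all factors but one, since $\E|\zeta|^{\eta-1}<\infty$. Altogether,
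$$\P\Big(\min_{N\leq n<2N}|H_n|\leq w\Big)\leq Cl2^le^{-2l}+re^{-l^2/r}+CK\big(l^{r+2b}K^{-1-\kappa}\big)^{1-\eta}.$$
If $(1+\kappa)(1-\eta)>1$, the right side is summable in $l$. Since $w\geq C_1N^{b-\alpha(1+\kappa)}$, the Borel--Cantelli lemma proves Proposition 5.

\medskip
We return to Theorem 2. For $1<s<r/b$ (note that $r/b<2$), the second bound in (\ref{mom}) and the Borel--Cantelli lemma along powers of $2$ give, for every $\eta>0$,
$$\Big(\sum_id_{i,n}(\psi)^2\Big)^{1/2}\leq\Big(\sum_i|d_{i,n}(\psi)|^s\Big)^{1/s}=O(n^{r/s+\eta})\quad\text{a.s.}$$
Let $s$ increase to $r/b$. By (\ref{jack}) and Proposition 5, the statistics built from $\psi$ satisfy, for every $\eta>0$, a.s.\ for all large $n$,
\begin{equation}\label{esc}
|Y_n|\geq n^{b-r+1-\eta},\qquad s_n\leq n^{b-r+1/2+\eta}.
\end{equation}

For (iii) take $r=3$, $2<b<3/p$ and the kernel $\psi$.

For (ii) take $r=2$, $\max(\frac32,\frac2p-\epsilon)<b<\frac2p$ and the kernel $\psi(x,y)+\frac12(\zeta(x)+\zeta(y))$. The added part changes $Y_n$ by $O(\sqrt{n\log n})$ a.s. By the triangle inequality it changes $s_n$ by $O(1)$ a.s. As $b>\frac32$, (\ref{esc}) remains true, and it gives both bounds in (ii).

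Finally, averaging a kernel of order $r$ over the $r$-element subsets of $m\geq r$ arguments produces a kernel of order $m$ with the same $U_n$, $S_n$ and $s_n$, and finite $p$-th moment. This completes the proof of Theorem 2.

\medskip
Theorem 3 rests on a separate argument, which is given in the Appendix.

\head{Example} Let $X_1$ take the values $0$ and $1$ with probability $\frac12$ each, and let $h(x,y)=xy$. Then $\theta=\frac14$, $S_n=\sum_{i\leq n}(X_i-\frac12)$, $\lambda=\sigma=\frac12$, and
$$Y_n=S_n\Big(1+\frac{S_n}{n-1}\Big)-\frac{n}{4(n-1)} .$$
Since $S_n/n\to0$, the sequence $Y_n$ is bounded along a subsequence exactly when $S_n$ is, and along it $Y_n=S_n-\frac14+o(1)$. As $S_n\in\frac12\mathbb Z$, we get $\liminf|Y_n|=\frac14=\lambda/2$. By (\ref{jack}), $s_n\to\frac12$ a.s., so $\liminf|Z_n|=\frac12=\lambda/(2\sigma)$. Unlike the walk $S_n$, these processes do not have the origin as a limit point.

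\section*{Appendix: Proof of Theorem 3}

\head{Lemma 1} \emph{There are $c_m,C_m>0$ with the following property. If $f$ is a polynomial of degree at most $m$ in independent symmetric signs, $\E f\geq0$ and $\pi:=\P(f<0)\leq c_m$, then}
$$\E\sqrt{f^+}\leq(1+C_m\pi)\sqrt{\E f}.$$

\proofof{Lemma 1}
Let $\mu=\E f$ and $\tau^2=\mathrm{Var}f$. We may assume $\tau>0$. By Lemma B, $\E(f-\mu)^-=\frac12\E|f-\mu|\geq2\gamma\tau$ for some $\gamma=\gamma(m)>0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{pz}
\P(f-\mu<-\gamma\tau)\geq\gamma^2 .
\end{equation}
Put $c_m=\gamma^2/2$. Then $\pi\leq c_m$ forces $\mu>\gamma\tau$, and we normalize so that $\mu=1$. For all real $x$,
$$\sqrt{x^+}\leq\tfrac12(1+x)-\tfrac1{12}\min\big(1,(x-1)^2\big)+\tfrac12x^- .$$
Here $\E f^-\leq\tau\sqrt\pi$, while (\ref{pz}) gives $\E\min(1,(f-1)^2)\geq\gamma^4\tau^2$. Hence
$$\E\sqrt{f^+}\leq1-\tfrac1{12}\gamma^4\tau^2+\tfrac12\tau\sqrt\pi\leq1+\gamma^{-4}\pi,$$
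which proves Lemma 1.

\medskip
Suppose that, with positive probability, $U_n\geq0$ for all large $n$. By the Hewitt--Savage law this probability is one. Let $N_j$ be the value at time $2^j$ of a unit rate Poisson process independent of the sample, and put
$$M_j=2^{-jm}\sum_{I\in C(N_j,m)}h(X_I).$$
Then $\eta_j:=\P(M_i<0\text{ for some }i\geq j)\to0$. Also $M_j\to0$ a.s.\ and $\E|M_j|\leq\E|h|/m!$, so that $\E\sqrt{|M_j|}\to0$.

Let $\mathcal G_j$ be generated by the point measures $\sum_{u\leq N_i}\delta_{X_u}$, $i\geq j$. Given $\mathcal G_{j+1}$, the sample at time $2^j$ arises by keeping each point of the sample at time $2^{j+1}$ independently with probability $\frac12$. Thus, given $\mathcal G_{j+1}$, the variable $M_j$ is distributed as
\begin{equation}\label{thin}
2^{-(j+1)m}\sum_{I\in C(N_{j+1},m)}h(X_I)\prod_{i\in I}(1+\varepsilon_i),
\end{equation}
a polynomial of degree at most $m$ in new independent signs, with mean $M_{j+1}$.

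Let $\pi_j=\P(M_j<0\,|\,\mathcal G_{j+1})$. Fix $L$, and for $j\leq L$ put
$$P_j=\sum_{i=j}^{L-1}\pi_i,\qquad B_j=\{M_j\geq0,\ldots,M_L\geq0\},$$
$$W_j=\one_{B_j}\,\one(P_j\leq c_m)\,e^{-C_mP_j}\sqrt{M_j^+}.$$
As $P_j$ is $\mathcal G_{j+1}$-measurable, Lemma 1 gives $\E(W_j|\mathcal G_{j+1})\leq W_{j+1}$ for $j<L$. Hence $\E W_j\leq\E\sqrt{|M_L|}$. Moreover $\P(B_j^c)\leq\eta_j$ and
$$\E(P_j\one_{B_j})\leq\sum_{i=j}^{L-1}\E(\pi_i\one_{B_{i+1}})=\sum_{i=j}^{L-1}\P(B_{i+1}\setminus B_i)\leq\eta_j .$$
For $x>0$, Markov's inequality now yields
$$\P(|M_j|>x)\leq\eta_j+\eta_j/c_m+e^{C_mc_m}x^{-1/2}\,\E\sqrt{|M_L|}.$$
Letting $L\to\infty$ and then $x\to0$, we find $\P(M_j\neq0)\leq(1+1/c_m)\eta_j\to0$.

On the other hand, $h$ is not a.s.\ zero, so with probability tending to one the polynomial (\ref{thin}) has a nonzero coefficient of degree $m$. By Lemma B, a nonzero polynomial $f$ of degree at most $m$ has $\P(f\neq0)\geq(\E|f|)^2/\E f^2\geq C(m,2)^{-2}$. So $\liminf\P(M_j\neq0)>0$, a contradiction. Thus $U_n<0$ infinitely often a.s. The same argument for $-h$ shows that $U_n>0$ infinitely often a.s.

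Consequently $U_{n-1}\leq0<U_n$ for infinitely many $n$, and for these $|U_n|\leq|U_{n-1}-U_n|$. The $n$ numbers $U^i_{n-1}-U_n$ sum to zero, and the last of them is $U_{n-1}-U_n$. By the Cauchy--Schwarz inequality, $s_n^2\geq n(U_{n-1}-U_n)^2$. This gives the third inequality and completes the proof of Theorem 3.

\end{document}
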